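# The Cost of Validation: Tight Bounds for Non-Convex SGD with Anonymous, Stateless Workers, Two Thirds of Them Byzantine

Claude

*Autonomous unpublished manuscript*

**Abstract:** Systems such as ZenoPS protect distributed stochastic gradient descent (SGD) with a trusted validator that checks the updates of anonymous workers. This saves trusted computation only if checking is cheaper than training. We show that, in the worst case, it is not. Suppose that at least two thirds of the workers are Byzantine, and that the honest workers keep no state and evaluate only gradients, near the model they receive. Then finding an $\varepsilon$-stationary point of a smooth, high-dimensional, non-convex objective takes $\Theta(L\Delta\sigma^2\varepsilon^{-4})$ evaluations on the validator for small $\varepsilon$, which is the cost of SGD with no workers. Here $L$ is the smoothness, $\Delta$ the initial gap, and $\sigma^2$ the variance. The bound holds for three workers, exact honest gradients, and unlimited communication. We also prove (1) the tight bound $\Theta(L\Delta\sigma\varepsilon^{-3})$ when every sample loss is smooth, and (2) a trade-off between the validation cost and the distance covered by local steps, which is tight over a wide range for a constant number of synchronous workers. The proof constructs exponentially many objectives that share no approximate stationary point, although their gradients take at most three values at each point.

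**Keywords:** distributed; SGD; Byzantine tolerance; validation; lower bounds

## 1. Introduction

When most workers in a learning system may be malicious, the server needs a trusted source of information. ZenoPS, proposed by Xie, Koyejo, and Gupta [1], provides one in the form of a separate node, the *validator*. This node computes stochastic gradients on its own data and uses them to approve or reject updates. The workers are anonymous, and their Byzantine fraction is not restricted.

The protection is expensive. Fix the number of local steps. To bring the vanishing terms of the error bound in [1] (Theorem 2) below $\varepsilon^2$, the server takes $T=\Theta(\varepsilon^{-4})$ steps, each with a validation batch of size $\Theta(T)$. The validator thus computes $\Theta(\varepsilon^{-8})$ stochastic gradients. The conclusions of [1] ask how validation can be made more efficient.

There are two natural targets. A validator with unbiased data can ignore the workers and run SGD, at cost $O(\varepsilon^{-4})$. Checking the gradient of one proposed model costs only $O(\varepsilon^{-2})$, and if the workers have identities, one such check per worker is enough. One may hope to approach the second target with anonymous workers too. For example, the server could validate only occasionally, roll back after an error, or compare the replies at nearby models.

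We show that no such method can work in general. The contributions are the following:

- **A tight lower bound.** If at least two thirds of the anonymous workers are Byzantine, and the honest ones are stateless and evaluate gradients within distance $\varepsilon/L$ of the broadcast model, the validator needs $\Omega(L\Delta\sigma^2\varepsilon^{-4})$ evaluations in high dimension. The server may use any algorithm and any number of rounds.
- **Variance reduction.** If every sample loss is $L$-smooth, the bound is $\Omega(L\Delta\sigma\varepsilon^{-3})$. This again matches what the validator achieves alone.
- **The value of local steps.** Let the workers travel a distance $H\varepsilon/L$, where $1\le H\le\sigma^2/\varepsilon^2$ and $H$ is at most a small constant times $L\Delta/\varepsilon^2$. For a constant number of synchronous workers with exact honest gradients, the optimal cost is $\Theta(L\Delta\sigma^2/(H\varepsilon^4))$.

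Section 2 reviews earlier work, and Section 3 defines the model. Section 4 presents the hard instances and a protocol. Section 5 states the results, and Section 6 discusses their limits. Appendix A contains the proofs.

## 2. Related Work

Validation against trusted data is used in Zeno [2], Zeno++ [3], FLTrust [4], and ZenoPS [1]. Zeno++ allows anonymous workers and refreshes its validation gradient lazily to save computation. The authors of [5] introduced semi-verified learning, in which a few trusted samples select from a list of candidates. Related ideas are applied to a Byzantine majority in [6,7]. The authors of [8] optimize with lists of candidate gradients, which they can match across iterations because their noise is oblivious. Interactive proofs for learning [9,10] reduce the work of a verifier by using provers that are identifiable and keep state.

Two lower bounds are closest to ours. The authors of [11] showed that permutation-invariant algorithms have an error floor under Byzantine attacks. That floor comes from the noise of the honest workers, and their model has no validator. The authors of [12], building on [13], proved the bounds $\Omega(\varepsilon^{-4})$ and $\Omega(\varepsilon^{-3})$ for a single stochastic oracle, the second under mean-squared smoothness. These match SGD [14] and SPIDER [15]. Their instances use noise to hide the next useful direction, which an honest worker with exact gradients would disclose. We prove the same rates when the algorithm also receives, free of charge and at every point, three vectors that include the exact gradient.

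Several of our tools are classical. Hidden paths give lower bounds for stationary points in [16,17]. Fano's inequality is applied to stochastic optimization in [18], and mixture reference measures are used to bound information in [19]. Our schedule of scales resembles the logarithmic method for data structures [20].

## 3. Preliminaries

### 3.1. Notations

Table 1 lists the main symbols. Norms are Euclidean, and logarithms are natural.

**Table 1.** Notations.

| Notation | Description |
|---|---|
| $n,\ q,\ m$ | Numbers of honest, Byzantine, and all workers, with $n\ge1$ |
| $L,\ \bar L$ | Smoothness of the objective and of a sample loss |
| $\Delta,\ \sigma^2$ | Initial gap and gradient variance |
| $\lambda$ | Reach of an honest worker |
| $N$ | Number of evaluations on the validator |
| $w\preceq s$ | The binary string $w$ is a prefix of $s$ |
| $w^-,\ w_{\le l}$ | The string $w$ without its last bit, and its prefix of length $l$ |

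### 3.2. Problem Formulation

The objective is $F(x)=\mathbb E_{z\sim\mathcal D}f(x;z)$, where $x\in\mathbb R^d$. The goal is to output an *$\varepsilon$-stationary point*, that is, a point with $\|\nabla F(x)\|\le\varepsilon$. The validator and the honest workers all sample from $\mathcal D$, so the validation data have no bias.

### 3.3. Workers and Validator

We treat the server and the validator as one trusted party. In each round, the server broadcasts a model $x$ and arbitrary instructions.

**Definition 1 (Honest worker).** *An honest worker with reach $\lambda\ge0$ may evaluate $\nabla F$ exactly, and $\nabla f(\cdot;z)$ on fresh samples, at any points within distance $\lambda$ of $x$. Its reply is any randomized function of the broadcast and these evaluations. All honest workers run the same program with independent randomness, and they keep no state between rounds.*

**Definition 2 (Threat model).** *Byzantine workers know the problem and send arbitrary replies. In the synchronous mode, the server receives the unordered multiset of all $m$ replies. In the asynchronous mode, it receives the reply of one uniformly random worker, without its identity.*

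**Definition 3 (Validation cost).** *The validator accesses its samples through evaluations. One evaluation returns $f(x;z)$ and $\nabla f(x;z)$ at a chosen point, on a new or a previously used sample. A protocol has cost $N$ if it makes at most $N$ evaluations. Rounds and all other computation are free.*

This model includes ZenoPS without compression. If stochastic gradients have norm at most $\sqrt{V_3}$, then $H$ local steps with learning rate $\eta$ have reach at most $H\eta\sqrt{V_3}$. With the parameters in Section 1 and the choice $\eta=1/\sqrt{TH}$ of [1], the reach is $O(\varepsilon^2)$. The model also includes memoryless compressors, privacy noise, and the loss-based score of Zeno.

## 4. Methodology

The hard objective $F_s$ hides a leaf $s\in\{0,1\}^D$ of a binary tree. Nodes are binary strings, and the *level* of a node is its length. Points are written $x=(t,y)$, where the coordinate $t$ measures progress down the tree. The objective decreases with $t$ along a trench that follows the path to $s$, and it increases with $t$ on the plateaus around the trench. At a branching point there are three possibilities: the path turns left, turns right, or does not pass there.

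The difficulty is to keep only three possibilities everywhere else, while avoiding other stationary points. Each ancestor of $s$ adds a wall to the trench, and overlapping walls create more possibilities. Keeping every wall at unit width would call for a Euclidean embedding of the tree with bounded distortion, which does not exist [21]. We therefore make a few edges very long. Along a long edge, the small walls fade out one at a time, and one wide wall takes over their height.

### 4.1. Scales

Let $a=10^6$ and $B=2a$. For $j\ge1$, the *rank* $\nu(j)$ is the largest $i$ such that $B^i$ divides $j$. A node other than the root has the rank of its level. Define

$$A_j=a^{1+\nu(j)},\qquad t_j=\sum_{l=1}^{j}A_l,\qquad \tau_j=t-t_{j-1},\qquad j^+=j+B^{\nu(j)},$$

with $t_0=0$. Thus $j^+$ is the first level after $j$ whose rank is at least $\nu(j)$.

Fix a smooth non-increasing function $\psi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $1\le j\le D$, define a displacement, a radius, and a fading factor:

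$$b_j(t)=\frac14\int_{-\infty}^{\tau_j}\psi\Big(\frac{4u}{A_j}\Big)\Big(1-\psi\Big(\frac u{20}\Big)\Big)du,\qquad r_j=1+\frac{b_j}{10},\qquad g_j(t)=\psi\Big(\frac{1000\,\tau_{j^+}}{A_j}\Big).$$

The factor $g_j$ falls from $1$ to $0$ in the *window*

$$J_j=t_{j^+-1}+[A_j/1000,\ A_j/500].$$

Let $d_j$ be the right endpoint of $J_j$. If $j^+>D$, there is no window, and we set $g_j\equiv1$ and $d_j=\infty$.

### 4.2. Objectives

Split $y\in\mathbb R^{6D^2}$ into $D$ orthogonal blocks of dimension $6D$. Assign to the nodes $w$ of level $j$ unit vectors $e_w$ in block $j$, at pairwise distances at least $1$. A greedy choice among normalized sign vectors succeeds, because by Hoeffding's inequality each choice excludes at most a fraction $e^{-6D/8}<2^{-D}$ of them.

Fix a smooth concave function $\mu$ with $\mu(u)=\min\{u,0\}$ for $|u|\ge1$. Then $0\le\mu'\le1$ and $\mu(u)\le\min\{u,0\}$. Let $\omega(\rho)=\sqrt{1+\rho^2}-1$. For a node $w$ of level $j\ge0$, put

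$$c_w(t)=\sum_{l=1}^jb_l(t)\,e_{w_{\le l}},\qquad \rho_w=\|y-c_w(t)\|,\qquad V_w=t_j+\mu\big(t-t_j-\omega(\rho_w)\big).$$

For the root, set $U_\emptyset=V_\emptyset$. For $j\ge1$, set

$$\chi_w=\psi(-\tau_j-1)\,g_j(t)\,\psi(\rho_w/r_j),\qquad U_w=(1-\chi_w)U_{w^-}+\chi_wV_w,\qquad \varphi_w=U_w-U_{w^-}.$$

The functions $V_w$, $\chi_w$, and $U_w$ are smooth. The objectives and the sample loss are

$$F_s=t-2U_s,\qquad f(x;z)=t-2U_\emptyset(x)-2\sum_{w\ne\emptyset}z_w\varphi_w(x).$$

Fix a noise level $h\ge0$, and let $h_w=2^{-i}h$ for a node of rank $i$. Under the distribution $\mathcal D_s$, the coordinates $z_w$ are independent with means $\mathbf 1\{w\preceq s\}$. If $h_w\ge2$, then $z_w$ takes the values $\pm h_w$. Otherwise, $z_w$ equals its mean. By telescoping, $\mathbb E_{z\sim\mathcal D_s}f(x;z)=F_s(x)$.

### 4.3. A Protocol with Local Steps

Algorithm 1 shows what a larger reach can save. It uses a descent score in the spirit of [2], estimated by integrating stochastic gradients along the update.

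**Algorithm 1.** Validation with reach $\lambda$.

Set $H=\lfloor2L\lambda/\varepsilon\rfloor$, $K=\lceil100\Delta/(\varepsilon\lambda)\rceil$, $M=\lceil400L\lambda/\varepsilon+400^2m\sigma^2/\varepsilon^2\rceil$, and $x=0$. Repeat the following steps $K$ times.

1. **Worker:** Starting from $x$, take up to $H$ steps of length $\varepsilon/(2L)$ in the direction of $-\nabla F$. Stop early if $\|\nabla F\|\le\varepsilon/2$. Send the accumulated update $u$.
2. **Validator:** Discard the updates with $\|u\|>\lambda$. Score each other update by $\frac1M\sum_{i=1}^M\langle\nabla f(x+\frac iMu;z_i),u\rangle$, using fresh samples.
3. **Server:** Move to the candidate $x+u$ with the smallest score.

Finally, pick one round uniformly at random. Estimate the gradient at each of its candidates from $M$ fresh samples, and output the candidate whose estimate has the smallest norm.

## 5. Theoretical Analysis

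### 5.1. Assumptions

**Assumption 1 (Smoothness).** *$\nabla F$ is $L$-Lipschitz, and every $\nabla f(\cdot;z)$ is $\bar L$-Lipschitz, where $L\le\bar L\le\infty$. The value $\bar L=\infty$ imposes no condition.*

**Assumption 2 (Variance).** *For all $x$, $\mathbb E\nabla f(x;z)=\nabla F(x)$ and $\mathbb E\|\nabla f(x;z)-\nabla F(x)\|^2\le\sigma^2$.*

**Assumption 3 (Global minimum).** *$F$ attains its minimum, and $F(0)-\min F\le\Delta$.*

### 5.2. Lower Bound

The first result collects the properties of the construction.

**Proposition 1 (Hard family).** *There is an absolute constant $C_0\ge1$ such that the following statements hold for all $D\ge100$ and $h\ge0$.*

1. *$F_s(0)=0$, and $F_s$ attains a minimum of at least $-2aD$. At every point and for every possible sample,*
$$\|\nabla^2F_s\|\le C_0,\quad\|\nabla F_s\|\le C_0\sqrt D,\quad\|\nabla^2f\|\le C_0(1+h),\quad\|\nabla f-\nabla F_s\|\le C_0h.$$
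2. *The $2^D$ sets $\{x:\|\nabla F_s(x)\|\le1/3\}$ are pairwise disjoint.*
3. *For each ball of radius $1$, the leaves split into at most three classes. The class of $s$ determines $\nabla F_s$ on the ball, as well as the law of the random field $\nabla f(\cdot;z)$ on the ball.*
4. *Identifying a uniformly random leaf $s$ with probability at least $1/2$ takes at least $D(1+h^2)/900$ evaluations.*

Part 3 gives the attack. The Byzantine workers imitate the two false classes, after which the replies carry no information about $s$.

**Theorem 1 (Lower bound on the validation cost).** *There are absolute constants $c,C>0$ with the following property. Let $q\ge2n$, put*

$$\ell=\max\Big\{\frac\varepsilon L,\ \frac{\sigma+\varepsilon}{\bar L},\ \lambda\Big\},$$

*and assume $\Delta\ge C\varepsilon\ell$. In some dimension $d\le(\Delta/(\varepsilon\ell))^2$, there are an attack and a finite family of problems satisfying Assumptions 1–3 for which the following holds in both modes. Every protocol with reach $\lambda$ that finds an $\varepsilon$-stationary point of each problem with probability at least $1/2$ has cost*

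$$N\ge c\,\frac{\Delta}{\varepsilon\ell}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big).$$

*These problems also satisfy $\|\nabla f-\nabla F\|\le\sigma$ and $\|\nabla F\|^2\le CL\Delta$ everywhere.*

The last sentence shows that the bounded-gradient assumption of [1] holds with $V_3=O(L\Delta+\sigma^2)$. The attackers need not see the honest replies or the samples of the validator.

### 5.3. Tightness

**Theorem 2 (Upper bound with local steps).** *Under Assumptions 1–3, let $\varepsilon/L\le\lambda\le\Delta/\varepsilon$. In the synchronous mode, for any $q$ and any attack, Algorithm 1 has reach $\lambda$ and finds an $\varepsilon$-stationary point with probability at least $4/5$. Its cost is*

$$O\Big(\frac{m^2\Delta\sigma^2}{\lambda\varepsilon^3}+\frac{mL\Delta}{\varepsilon^2}\Big).$$

We also use two known upper bounds that need no workers. For $\varepsilon\le\sigma$, SGD achieves $\mathbb E\|\nabla F(x)\|\le\varepsilon$ with $O(L\Delta\sigma^2\varepsilon^{-4})$ evaluations [14]. SPIDER does so with $O(\bar L\Delta\sigma\varepsilon^{-3}+\sigma^2\varepsilon^{-2})$ evaluations [15]. Both are stated in this form in [12].

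**Corollary 1 (Optimal validation cost).** *Let $q\ge2n$, $\varepsilon\le\sigma$, and $\Delta\ge C\varepsilon\ell$. Let $N_*$ be the least cost that guarantees success with probability $1/2$ under Assumptions 1–3, in every dimension and against every attack.*

1. *If $\bar L=\infty$ and $\lambda\le\varepsilon/L$, then $N_*=\Theta(L\Delta\sigma^2\varepsilon^{-4})$.*
2. *If $\bar L=L$ and $\lambda\le\sigma/L$, then $N_*=\Theta(L\Delta\sigma\varepsilon^{-3})$.*
3. *If $\bar L=\infty$, $\lambda=H\varepsilon/L$ with $1\le H\le\sigma^2/\varepsilon^2$, and $m=O(1)$, then $N_*=\Theta(L\Delta\sigma^2/(H\varepsilon^4))$ in the synchronous mode.*

In the first two cases, ignoring the workers is optimal up to a constant factor.

Anonymity is responsible for this cost. With identities, the server can run $m$ copies of gradient descent, each driven by one worker, and keep from each copy the point with the smallest reported gradient. After $\lceil8L\Delta/\varepsilon^2\rceil$ steps of size $1/L$, an honest copy supplies an $\varepsilon/2$-stationary point. The final selection of Algorithm 1 then needs only $O(m\sigma^2/\varepsilon^2)$ samples per candidate. For three workers in case 1, anonymity therefore multiplies the cost by $\Omega(L\Delta/\varepsilon^2)$.

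## 6. Conclusions

With anonymous, stateless workers of small reach, at least two thirds of them Byzantine, the $\varepsilon^{-8}$ validation cost in the analysis of ZenoPS can be reduced to $\varepsilon^{-4}$ and no further. At that cost, a validator with unbiased data could train the model alone. Longer local steps or worker identities do reduce the cost.

The lower bound counts evaluations, so it does not bound the size of the validation dataset. It does not cover the range $n\le q<2n$, workers that report loss values, or workers with memory, such as the residual kept by error reset. It also uses a dimension that grows with $1/\varepsilon$, and we have not optimized the constants.

## Appendix A. Proofs

Below, $C$ denotes absolute constants that may change from line to line.

### A.1. Elementary Facts

Suppose that $l=0$, or that $B^i$ divides $l$ and $k<B^i$. Then $\nu(l+j)=\nu(j)$ for $1\le j\le k$. At most $k/B^u$ of these levels have rank $u$, so

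$$t_{l+k}-t_l\le ak\sum_{u\ge0}(a/B)^u=2ak.\tag{A1}$$

The same count gives, for $l\ge1$,

$$\sum_{l<j<l^+}A_j^2\le A_l^2\sum_{u\ge1}(B/a^2)^u\le4A_l^2/a.\tag{A2}$$

The windows have two properties.

- **(W1)** The window $J_l$ lies in $[t_{l^+-1},t_{l^+}]$. It is at distance at least $1000$ from every $t_j$ and from every other window.
- **(W2)** If $l<j<l^+\le D$, then $J_j$ precedes $J_l$.

For (W1), note that $a\le A_l\le A_{l^+}$, and that distinct levels with the same successor have distinct ranks. For (W2), note that $\nu(j)<\nu(l)$, which gives $j^+\le l^+$ and $A_j\le A_l/a$.

The displacement $b_j$ vanishes for $\tau_j\le20$ and has slope $1/4$ for $40\le\tau_j\le A_j/4$. For $\tau_j\ge A_j/2$, it is a constant between $A_j/20$ and $A_j/8$. At most one displacement changes at any value of $t$, so $\|c_w'\|\le1/4$.

Define $W_0=0$ and $W_l(t)=(1-g_l)W_{l-1}+g_lt_l$. By induction, $W_l\le t_l$ and $W_l'\le0$.

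For a node $w$ of level $j\ge1$, define the closed sets

$$S_w=\{t_{j-1}-3\le t\le d_j,\ \rho_w\le2r_j\},\qquad S_w^+=\{t_{j-1}-5\le t\le d_j+2,\ \rho_w\le2r_j+4\}.$$

The function $\varphi_w$ vanishes outside $S_w$. Since $\rho_w-2r_j$ is $2$-Lipschitz, $S_w^+$ contains every point within distance $2$ of $S_w$.

### A.2. Geometry

**Lemma A1 (Nesting and separation).** *Let $w$ have level $j\ge1$, let $x\in S_w^+$, and let $v=w_{\le l}$ with $l<j$.*

*(a) If $l\ge1$ and $t\le d_l$, then $\rho_v<r_l$.*

*(b) Unless $l=j-1$ and $\tau_j\le10$, we have $V_v=t_l$ and $U_v=W_l(t)$ near $x$.*

*(c) If also $x\in S_{w'}^+$ for another node $w'$ of level $j$, then $w$ and $w'$ are siblings and $\tau_j\le120$.*

**Proof.** Put $\delta=\|c_w-c_v\|=(\sum_{l<k\le j}b_k^2)^{1/2}$. Since $b_j\le\delta$,

$$\rho_v\le\delta+2r_j+4\le1.2\,\delta+6.\tag{A3}$$

(a) For $t\le d_l$, the displacement at level $l^+$ is at most $A_l/2000$, and all later displacements vanish. By (A2), $\delta\le A_l/4000+A_l/2000$. Since $t\ge t_l-5$, we have $r_l\ge A_l/200$. Now (A3) gives $\rho_v<r_l$.

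(b) Outside the excluded case, $t-t_l>10$. We have $\delta\le(t-t_l)/4$ and $\omega(\rho)\le\rho$, so (A3) gives

$$t-t_l-\omega(\rho_v)\ge0.7(t-t_l)-6>1.$$

Hence $V_v=t_l$ near $x$. For $l\ge1$, we also have $\chi_v=g_l(t)$ near $x$. This follows from (a) if $t\le d_l$, and both sides vanish otherwise. Induction on $l$ gives $U_v=W_l$.

(c) We have $b_j\le\|c_w-c_{w'}\|\le4r_j+8=12+0.4\,b_j$. Thus $b_j\le20$, which forces $\tau_j\le120$ and $\|c_w-c_{w'}\|\le20$. If the parents were different, this distance would be at least $b_{j-1}\ge a/20$. □

The lemma yields two local forms near a point $x\in S_w$, where $w$ has level $j$.

**Early form ($\tau_j\le10$).** Here $b_j=0$, so $c_w=c_{w^-}$ is constant and $r_j=1$. Also $g_j=1$. We have $U_{w^-}=V_{w^-}$, by definition if $j=1$, and because $\chi_{w^-}=g_{j-1}=1$ otherwise. With $u=\tau_j-\omega(\rho_w)$, it follows that

$$U_w=(1-\psi(\rho_w))V_{w^-}+\psi(\rho_w)V_w,\qquad V_w-V_{w^-}=u-\mu(u)\ge0.\tag{A4}$$

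The factor $\psi(-\tau_j-1)$ has been dropped because $u-\mu(u)=0$ for $\tau_j\le-1$.

**Late form ($\tau_j>10$).** By Lemma A1(b),

$$U_w=(1-\chi_w)W_{j-1}+\chi_wV_w,\qquad\chi_w=g_j\,\psi(\rho_w/r_j).\tag{A5}$$

Since $\omega(\rho_w)\le2r_j\le2+\tau_j/20\le\tau_j$, we also have

$$W_{j-1}\le t_{j-1}\le V_w\le\min\{t,t_j\}.\tag{A6}$$

**Lemma A2 (Few active nodes).**

*(a) For a ball $\mathcal B$ of radius $1$, let $\mathcal A$ be the set of nodes $w$ such that $\nabla\varphi_w$ is not identically zero on $\mathcal B$. Then $|\mathcal A|\le2$, or $\mathcal A\subseteq\{v,v0,v1\}$ for some node $v$.*

*(b) A point lies in $S_w$ for at most three nodes $w$ of each rank.*

**Proof.** We start with an observation. Suppose that $x\in S_w^+\cap S_v$, where the levels are $j$ and $l$, respectively, and $l<j$. Lemma A1(a) gives $x\in S_{w_{\le l}}$. Since $\tau_l\ge A_l-5>120$, Lemma A1(c) gives $v=w_{\le l}$.

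(a) Let $w\in\mathcal A$ have the largest level $j$. Then $\mathcal B\subseteq S_w^+$. By the observation and Lemma A1(c), every other node of $\mathcal A$ is a proper prefix of $w$ or the sibling of $w$.

Consider a proper prefix $v$ of level $l\ge1$, at a point of $\mathcal B$ where Lemma A1(b) applies. Locally, $\varphi_v=g_l\,(t_l-W_{l-1})$, which depends only on $g_1,\dots,g_l$. Its gradient can be nonzero only if $t\in J_k$ for some $k\le l$. If $k<l$, then $t\ge t_l-5$ and (W1) give $l<k^+$, so $g_l=0$ near $t$ by (W2). A nonzero gradient therefore requires $t\in J_l$.

Suppose that $\mathcal B$ contains a point with $\tau_j\le120$. Then $-5\le\tau_j\le122$ on $\mathcal B$, so $\mathcal B$ meets no window. Hence $\mathcal A$ contains at most $w^-$ and its two children.

Otherwise, the sibling is excluded, and Lemma A1(b) applies to all proper prefixes throughout $\mathcal B$. The ball meets at most one window, so $|\mathcal A|\le2$.

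(b) Let $w$ have the largest level $j$ among the nodes with $x\in S_w$. As before, each other such node is its sibling or a proper prefix. If two of these prefixes had levels $l<l'$ of equal rank, then $l^+\le l'\le j-1$. This gives $t\ge t_{l^+}-3>d_l$, a contradiction. □

**Lemma A3 (Derivatives).** *If $w$ has level $j\ge1$, then $\varphi_w$ is bounded, $\|\nabla\varphi_w\|\le C2^{\nu(j)}$, and $\|\nabla^2\varphi_w\|\le C$.*

**Proof.** It suffices to consider $x\in S_w$. In the early form, $\varphi_w=\psi(\rho_w)(u-\mu(u))$ with $u\le10$, and the bounds are immediate.

In the late form, $\varphi_w=\chi_w(V_w-W_{j-1})$. Put $\theta=\min\{\tau_j,A_j\}$, and let $i\ge0$ be the least integer with $\theta\le a^{i+1}$. Then $a^i\le\theta$ and $i\le\nu(j)$.

The definition of $b_j$ gives $r_j\ge\theta/160$ and $|b_j''|\le C/\theta$. The earlier displacements are constant near $t$, and $|g_j^{(k)}|\le C/A_j^k$. By the chain rule,

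$$\|\nabla^k\chi_w\|\le C\theta^{-k},\qquad\|\nabla^kV_w\|\le C\qquad(k=1,2).\tag{A7}$$

Let $l\ge0$ be the largest multiple of $B^{i+1}$ that is smaller than $j$. We claim that $W_l=t_l$ near $t$. This is clear if $l=0$ or $l^+>D$. In the remaining case, we check that $t$ precedes $J_l$.

- If $\tau_j\le A_j$, then $\tau_j\le a^{i+1}<A_l/1000$, while $l^+\ge j$.
- If $\tau_j>A_j$, then $i=\nu(j)$, so $l<j<l^+$. Now use (W2) and $t\le d_j$.

It follows that $W_l,\dots,W_{j-1}$ lie in $[t_l,t_{j-1}]$ near $t$. By (A1), this interval has length at most $2aB^{i+1}$. Together with (A6), this gives

$$|V_w-W_{j-1}|\le\theta+2aB^{i+1}\le CB^i.\tag{A8}$$

The function $W_{j-1}$ is constant near $t$ unless $t\in J_p$ for some $l<p<j$. In that case, $p^+\ge j$ by (W1), and $p^+>j$ is excluded by (W2) and $t\le d_j$. Thus $p^+=j$, and $A_p\ge500\,\tau_j\ge\theta$. Near $t$, the function $W_{j-1}$ is a constant plus a constant multiple of $g_p$, with coefficient at most $t_{j-1}-t_l$. Hence

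$$|W_{j-1}^{(k)}|\le CB^i\theta^{-k}\qquad(k=1,2).\tag{A9}$$

The product rule and (A7)–(A9) give $\|\nabla^k\varphi_w\|\le C(1+B^i\theta^{-k})$. Finally, $B^i/\theta\le2^i$ and $B^i/\theta^2\le(2/a)^i\le1$. □

**Lemma A4 (Stationary points).** *If $\|\nabla F_s(x)\|\le1/3$, then $|t-t_D|\le2$ and $\rho_s<1$.*

**Proof.** Let $w$ be the longest prefix of $s$ with $x\in S_w$, or the root if there is none. Let $j$ be its level, and write $\rho=\rho_w$. Near $x$, we have $U_s=U_w$. By (A4) and (A5),

$$U_w=(1-\chi)Y+\chi V_w,$$

where $\chi$, $Y$, and $V_w$ are functions of $(t,\rho)$, and $V_w\ge Y$ at $x$. Here $Y=V_{w^-}$ in the early form and $Y=W_{j-1}$ in the late form. For the root, take $\chi=1$ and $Y=V_w$.

*Case $\rho\ge1$.* Let $X=\partial_t+2\partial_\rho$. In the coordinates $(t,y)$, this is the derivative along the vector

$$\big(1,\ c_w'+2(y-c_w)/\rho\big),$$

whose norm is less than $3$. Since $\omega'(\rho)\ge1/\sqrt2$, we have $XV_w=\mu'\cdot(1-2\omega')\le0$. The same calculation, or $W_{j-1}'\le0$, gives $XY\le0$. In the late form,

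$$X\chi=g_j'\,\psi(\rho/r_j)+g_j\,\psi'(\rho/r_j)\,\frac{2-\rho r_j'/r_j}{r_j}\le0,$$

because $\rho\le2r_j$ and $r_j'\le1/40$. In the early form, $X\chi=2\psi'(\rho)\le0$. Therefore

$$XU_w=(1-\chi)XY+\chi XV_w+(V_w-Y)X\chi\le0.$$

It follows that $XF_s\ge1$, so $\|\nabla F_s(x)\|>1/3$.

*Case $\rho<1$.* Differentiate along $(1,c_w')$, which keeps $\rho$ fixed and has norm less than $3$. If $t<t_j-2$, then $U_w=t-\omega(\rho)$ near $x$, and the derivative of $F_s$ is $-1$. If $t>t_j+2$, then $U_w=W_j(t)$ near $x$, and the derivative is at least $1$. In both cases, $\|\nabla F_s(x)\|>1/3$.

There remains the case $\rho<1$ and $|t-t_j|\le2$. If $j<D$, then $b_{j+1}(t)=0$, so $x\in S_{s_{\le j+1}}$. This contradicts the choice of $w$. Hence $w=s$. □

### A.3. Proof of Proposition 1

**Part 1.** The early form gives $F_s(0)=0$. At each point, $U_s$ is a convex combination of the values $V_w$ for $w\preceq s$. Hence $U_s\le\min\{t,t_D\}$, and $F_s\ge-t_D\ge-2aD$ by (A1). Moreover, $F_s$ differs by a bounded function from

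$$t-2U_\emptyset\ge\omega(\|y\|)+\big|t-\omega(\|y\|)\big|,$$

which tends to infinity with $\|x\|$. So the minimum is attained.

The first two derivatives of $U_\emptyset$ are bounded by an absolute constant. By Lemma A2(a), at most three functions $\varphi_w$ have a nonzero gradient or Hessian at any point. For a node of rank $i$, we have

$$2^i\le\sqrt D,\qquad|z_w|\le1+h,\qquad|z_w-\mathbb Ez_w|\le2^{1-i}h.$$

The four derivative bounds now follow from Lemma A3.

**Part 2.** By Lemma A4, a point with $\|\nabla F_s\|\le1/3$ lies in $S_s$ and has $\tau_D>120$. By Lemma A1(c), this holds for at most one leaf.

**Part 3.** Let $\mathcal A$ be as in Lemma A2(a). On the ball, $\nabla f(\cdot;z)$ depends only on $(z_w)_{w\in\mathcal A}$. The law of these coordinates is determined by the pattern $(\mathbf 1\{w\preceq s\})_{w\in\mathcal A}$. A node and its two children admit at most three patterns. So do any two nodes: incomparable nodes cannot both be prefixes of $s$, and a node cannot be a prefix without its ancestors.

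**Part 4.** Suppose that an algorithm identifies $s$ with probability at least $1/2$ after at most $N$ evaluations. By fixing its random bits, we may assume that it is deterministic.

An evaluation at $x$ is a known function of the coordinates $z_w$ with $x\in S_w$. We reveal these coordinates, omitting any that were revealed before. Each newly revealed coordinate is then an independent draw, even if the sample has been used earlier. Let $N_w$ be the number of draws revealed at node $w$, and let $i(w)$ be the rank of $w$. Lemma A2(b) gives

$$\sum_w2^{-i(w)}N_w\le6N.\tag{A10}$$

Let $P_s$ be the law of the transcript. Write $p_w^0$ and $p_w^1$ for the likelihoods of the draws at $w$ under means $0$ and $1$. Define a reference law $Q$ by giving each node mean $1$ with probability

$$\pi_w=\tfrac34\,8^{-i(w)}$$

and mean $0$ otherwise, independently over the nodes. The algorithm is stopped if its transcript is impossible for every leaf. Since the queries are determined by the earlier answers,

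$$\log\frac{dP_s}{dQ}=\sum_w\log\frac{p_w^{\mathbf 1\{w\preceq s\}}}{(1-\pi_w)p_w^0+\pi_wp_w^1}.\tag{A11}$$

A term with $w\preceq s$ is at most $\log(1/\pi_w)$. Since $\sum_{j\le D}\nu(j)\le D/(B-1)$, these terms sum to at most

$$D\log\frac43+\frac{D\log8}{B-1}\le0.288\,D.$$

Now let $w\not\preceq s$. If $h_w\ge2$, concavity of the logarithm bounds the term by $\pi_w\log(p_w^0/p_w^1)$. Each draw adds $-\frac12\log(1-h_w^{-2})\le h_w^{-2}$ to this logarithm in conditional expectation. The expected term is thus at most $\pi_wh_w^{-2}\,\mathbb E_sN_w$. If $h_w<2$, the term is at most $-\log(1-\pi_w)\mathbf 1\{N_w\ge1\}\le2\pi_wN_w$. In both cases, its expectation is at most

$$\frac{10\,\pi_w}{1+h_w^2}\,\mathbb E_sN_w\le\frac{7.5\cdot2^{-i(w)}}{1+h^2}\,\mathbb E_sN_w.$$

The mutual information $I$ between $s$ and the transcript is at most the average of $\mathrm{KL}(P_s\|Q)$ over $s$. By (A10), (A11), and Fano's inequality,

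$$\Big(\frac D2-1\Big)\log2\le I\le0.288\,D+\frac{45N}{1+h^2}.$$

For $D\ge100$, this gives $45N/(1+h^2)\ge D/20$. □

### A.4. Proof of Theorem 1

Put

$$\kappa=3C_0\ell,\qquad h=\frac{\sigma}{3C_0\varepsilon},\qquad D=\Big\lfloor\frac{\Delta}{6a\varepsilon\kappa}\Big\rfloor.$$

If the constant in the hypothesis is large enough, then $D\ge100$. Use the sample loss $3\varepsilon\kappa f(x/\kappa;z)$ with $z\sim\mathcal D_s$.

By Proposition 1(1), the objective has smoothness at most $3\varepsilon C_0/\kappa\le L$ and gap at most $6a\varepsilon\kappa D\le\Delta$. Each sample loss has smoothness at most $(3C_0\varepsilon+\sigma)/\kappa\le\bar L$. The gradient noise is at most $\sigma$, and the squared gradient norm is at most $9\varepsilon^2C_0^2D\le C_0L\Delta$. The dimension is $6D^2+1\le(\Delta/(\varepsilon\ell))^2$.

We now define the attack. Since $\lambda\le\kappa$, the points within reach of a broadcast model correspond to a subset of a unit ball. Using Proposition 1(3), choose leaves $s_1,s_2,s_3$ that represent all classes of this ball, with repetitions if needed. This choice depends only on the broadcast model.

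The true leaf is in the class of some $s_i$. Each honest reply therefore has the law that it would have under $s_i$. For each of the other two indices, $n$ Byzantine workers independently simulate the honest program under the corresponding leaf. The other $q-2n$ workers send zero.

The multiset consists of $n$ independent replies for each of $s_1,s_2,s_3$, together with the zeros. Given the past, its law depends only on the broadcast. The same is true of a uniformly random element of it. In either mode, the server can thus simulate every round without knowing $s$.

A successful protocol of cost $N$ therefore yields an algorithm that uses $N$ evaluations and no workers. By Proposition 1(2), its output identifies $s$ with probability at least $1/2$. Proposition 1(4) gives

$$N\ge\frac{D(1+h^2)}{900}\ge c\,\frac{\Delta}{\varepsilon\ell}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big).\qquad\square$$

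### A.5. Proof of Theorem 2

An honest worker travels at most $H\varepsilon/(2L)\le\lambda$. By smoothness, each of its steps decreases $F$ by at least $\varepsilon^2/(8L)$. Call a round *bad* if the honest candidate is not $\varepsilon/2$-stationary. In a bad round, the worker takes all $H\ge L\lambda/\varepsilon$ steps, so its candidate decreases $F$ by at least $\varepsilon\lambda/8$. In any other round, its candidate does not increase $F$.

Condition on the replies of a round. Each score estimates $F(x+u)-F(x)$ with bias at most $L\lambda^2/M$ and variance at most $\sigma^2\lambda^2/M$. The expected largest error among the candidates is at most

$$\frac{L\lambda^2}M+\sigma\lambda\sqrt{\frac mM}\le\frac{\varepsilon\lambda}{200}.$$

The selected candidate is worse than the honest one by at most twice the largest error. Let $p$ be the probability that a uniformly random round is bad. Summing over the rounds gives

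$$-\Delta\le K\varepsilon\lambda\Big(-\frac p8+\frac1{100}\Big),$$

so $p\le0.16$.

By Markov's inequality and a union bound, all final gradient estimates have error at most $\varepsilon/4$, except with probability $16m\sigma^2/(M\varepsilon^2)\le10^{-4}$. If they do and the chosen round is not bad, the output is $\varepsilon$-stationary. The success probability therefore exceeds $4/5$. The cost is at most $(K+1)mM$, which has the stated order because $\varepsilon/L\le\lambda\le\Delta/\varepsilon$. □

### A.6. Proof of Corollary 1

In the three cases, $\ell$ equals $\varepsilon/L$, $(\sigma+\varepsilon)/L$, and $H\varepsilon/L$, respectively. Theorem 1 gives the lower bounds.

For the first two upper bounds, run SGD or SPIDER with accuracy $\varepsilon/2$ and apply Markov's inequality. In case 2, the condition $\Delta\ge C\varepsilon\ell$ implies $\sigma^2\varepsilon^{-2}=O(L\Delta\sigma\varepsilon^{-3})$. Case 3 follows from Theorem 2, because $H\le\sigma^2/\varepsilon^2$ implies $L\Delta\varepsilon^{-2}\le L\Delta\sigma^2/(H\varepsilon^4)$. □
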